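\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{Sharp Thresholds for Global Minimization of the Evidential Loss in Multivariate Bayesian Last Layer Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Kawasaki, Damblin and Daniel proved that the evidential loss of a Bayesian Last Layer has a degenerate minimizer, and regularized it with an Inverse Wishart hyperprior. We extend their minimization theorem to the regularized loss, for any prior mean and features of any rank. If the hyperprior scale is above an explicit threshold, or the misfit of the prior mean is below a second one, the loss has a single stationary point. EM converges to it, and it can be computed in polynomial time. Both thresholds are exact, and minimization is NP-hard immediately beyond them. For a fixed number of outputs we give an approximation scheme that needs neither condition. We also find the exact thresholds when the noise covariance is unknown.
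\end{abstract}

\noindent\textbf{Keywords:} Bayesian Last Layer, Type-II maximum likelihood, Inverse Wishart hyperprior, Hidden convexity, NP-hardness, EM algorithm.

\tableofcontents

\section{Introduction}

This paper concerns the choice of prior in the regression model
\begin{equation}\label{eq:model}
y=A\phi(x)+\sigma(x)\varepsilon,\qquad \varepsilon\sim\mathcal N(0,V).
\end{equation}
The output $y$ has $p$ coordinates, $\phi$ returns $d$ features computed by a neural network, and $\sigma(x)>0$ is a noise level. A Bayesian Last Layer (BLL) gives $A$ a matrix-Normal prior with mean $M$ and column covariance $K$. The matrix $K$ controls the epistemic uncertainty of the predictions. It is learned by minimizing the negative log marginal likelihood, called the evidential loss.

The joint minimization theorem of \citet[Sections 2.2.1 and 4.2]{wang} says that, for features of full rank, this loss is minimized by the least squares mean together with $K=0$. All epistemic uncertainty is then lost. Those authors therefore hold $M$ fixed, place an Inverse Wishart hyperprior on $K$, or do both. Their theorem does not cover the regularized loss. They identify it as a difference of convex (D.C.) functions, a class with no general guarantee of global optimality. We determine how far such a guarantee extends.

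\subsection{Backgrounds and Related Works}

\subsubsection*{Hyperparameter estimation}
Evidence maximization \citep{mackay} has explicit solutions in several cases. Without a hyperprior, an unstructured covariance is found by truncating eigenvalues \citep{aao,tb}. \citet{pb} solve the problem for one output under a lower bound on $K$. The closest result with a hyperprior is due to \citet{yang}. They reduce an Inverse Wishart penalized problem to scalar problems when the scale of the penalty is proportional to the noise covariance, which in our notation means $\Lambda\propto G^{-1}$. For a general scale, the hyperprior and the data cannot be diagonalized together.

\subsubsection*{Multimodality}
In the one-way random effects model, a conflict between the prior and the data can create a second mode \citep{ft}, and \citet{lh} characterize this bimodality. The scalar step of our proof is an analysis of the same kind. \citet{tew} obtain unimodality for ridge regression from a change of variables. \citet{zur} show that, for linear covariance models and large samples, the optimum lies in a region of convexity with high probability. Our conditions are deterministic and hold for a full covariance matrix at every sample size.

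\subsubsection*{Global optimization}
For diagonal $K$, \citet{duan} proves that a D.C. algorithm reaches the global optimum, under assumptions that exclude non-optimal interior stationary points. We give conditions on the inputs under which such points do not exist. NP-hardness is known for polynomial optimization on several matrix manifolds \citep{lly,tang}. The evidential loss is a much narrower family, determined by two symmetric matrices, so it needs its own reduction.

\subsection{Contributions}
The results are stated in terms of two numbers: the scale $\lambda$ of the hyperprior and the misfit $s$ of the prior mean, both measured against the sampling noise.

In Section~\ref{sec:model} we prove that the loss has a single stationary point if $\lambda\ge\lambda_*$ or $s\le s_*$, for explicit $\lambda_*$ and $s_*$. Neither constant can be improved. Joint minimization is the case $s=0$ and has a closed form. The degenerate solution of \citet{wang} is its limit as the hyperprior scale tends to zero.

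In Section~\ref{sec:opt} we show that the same thresholds separate polynomial time from NP-hardness. This hardness requires many outputs: for fixed $p$, a polynomial number of convex programs approximates the global minimum. Section~\ref{sec:T} treats an unknown noise covariance. Appendix~\ref{sec:convex} lists the standard facts we use, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Bayesian Last Layer Model and Parameter Estimation}\label{sec:model}

Collect $N$ observations of \eqref{eq:model} as the columns of $Y\in\mathbb R^{p\times N}$ and $\Phi\in\mathbb R^{d\times N}$. The network weights are fixed, and $\Phi$ may have any rank $r\ge1$. Until Section~\ref{sec:T}, the covariance $V\succ0$ is known. We write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues. Table~\ref{tab} defines the other symbols.

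\begin{table}[ht]
\centering
\caption{Symbols. The superscript $\dagger$ denotes the pseudo-inverse.}\label{tab}
\begin{tabular}{cl}
\toprule
Symbol & Definition\\
\midrule
$D$ & $\diag[\sigma^2(x_i)]$\\
$\Omega$, $E$ & $D+\Phi^\top K\Phi$, \ $Y-M\Phi$\\
$G$, $\hat M$ & $\Phi D^{-1}\Phi^\top$, \ $YD^{-1}\Phi^\top G^\dagger$\\
\midrule
$\Lambda\succ0$, $\nu>0$ & scale and degree of freedom of the hyperprior\\
$n$ & $\nu+p$\\
\midrule
$\lambda$ & smallest nonzero eigenvalue of $\Lambda G$\\
$s$ & largest eigenvalue of $V^{-1}(\hat M-M)G(\hat M-M)^\top$\\
\bottomrule
\end{tabular}
\end{table}

Under the prior $A\sim\mathcal N(M,V,K)$, the evidence is $Y\sim\mathcal N(M\Phi,V,\Omega)$. The hyperprior has density proportional to $|K|^{-\nu/2}\exp(-\tr(K^{-1}\Lambda)/2)$, and is proper when $\nu>2d$. Up to a constant and a factor $2$, the regularized evidential loss is
\begin{equation}\label{eq:loss}
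\cL(M,K)=p\ln|\Omega|+\tr(\Omega^{-1}E^\top V^{-1}E)+\nu\ln|K|+\tr(K^{-1}\Lambda),\qquad K\succ0 .
\end{equation}

\subsection{Reduction of the evidential loss}
Factor $\Phi D^{-1/2}=RU^\top$, where $R\in\mathbb R^{d\times r}$ has rank $r$ and $U^\top U=I_r$. Put
\[
C=R^\top KR,\qquad \Gamma=R^\top\Lambda R,\qquad F=V^{-1/2}(\hat M-M)R,\qquad S=F^\top F .
\]
Since $G=RR^\top$, the smallest eigenvalue of $\Gamma$ is $\lambda$, and $\|S\|=s$.

\begin{lemma}[Reduced loss]\label{lem:red}
Define, for $C\succ0$,
\begin{equation}\label{eq:red}
\cR(C)=p\ln|I+C|+\tr\big(S(I+C)^{-1}\big)+\nu\ln|C|+\tr(\Gamma C^{-1}).
\end{equation}
The map
\begin{equation}\label{eq:lift}
C\mapsto K=\Lambda/\nu+\Lambda R\,\Gamma^{-1}(C-\Gamma/\nu)\Gamma^{-1}R^\top\Lambda
\end{equation}
is a bijection from the stationary points of $\cR$ to those of $\cL(M,\cdot)$, and likewise for global minimizers. Along this map, $\cL-\cR$ is a constant independent of $M$ and $C$.
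\end{lemma}

\paragraph*{Helper identities}
The scalar version of \eqref{eq:red} is
\[
\ell(k;t,\gamma)=p\ln(1+k)+\frac t{1+k}+\nu\ln k+\frac\gamma k .
\]
It satisfies
\[
k^2\,\partial_k\ell=b_t(k)-\gamma,\qquad b_t(k)=\nu k+\frac{pk^2}{1+k}-\frac{tk^2}{(1+k)^2}.
\]
If $C=\sum_jk_ju_ju_j^\top$ is a spectral decomposition, then
\begin{equation}\label{eq:spec}
\cR(C)=\sum_j\ell(k_j;\,u_j^\top Su_j,\,u_j^\top\Gamma u_j).
\end{equation}
The stationarity equation is $\Gamma=b_0(C)-C(I+C)^{-1}S(I+C)^{-1}C$. Since $\nu k\le b_0(k)\le nk$, every stationary point satisfies
\begin{equation}\label{eq:box}
\Gamma/n\preceq C\preceq(\Gamma+sI)/\nu .
\end{equation}
Finally, $b_0$ is an increasing bijection of $(0,\infty)$. Its inverse is $\gamma\mapsto\gamma g(\gamma)$, where
\[
g(\gamma)=\frac{2}{\nu-\gamma+\sqrt{(\nu-\gamma)^2+4n\gamma}},\qquad g(0)=\frac1\nu .
\]

\subsection{Study of the regularized loss function}
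Let $\kappa\in(0,1/2)$ solve $\kappa^2(3+2\kappa)=\nu/n$, and define the thresholds
\begin{equation}\label{eq:thr}
\lambda_*=n\kappa^3,\qquad s_*=n(1+\kappa)^3 .
\end{equation}
They depend on $\nu$ and $p$ only, and they satisfy $\lambda_*<\nu/8$ and $n<s_*<27n/8$. The condition $\lambda\ge\lambda_*$ is equivalent to $(\nu-2\lambda)^3\le27n\lambda^2$.

\begin{theorem}[Global minimization]\label{thm:main}
The following statements hold.
\begin{enumerate}
\item If $\lambda\ge\lambda_*$, then $\cR$ is a strictly convex function of $(I+C)^{-1}$. If $s\le s_*$, it is a strictly convex function of $C^{-1}$. In either case $\cL(M,\cdot)$ has exactly one stationary point, which is its global minimizer.
\item For every $\Lambda$, the stationary points of $\cL$ in $(M,K)$ are the pairs with $M\Phi=\hat M\Phi$ and $K=\hat K$, where
\begin{equation}\label{eq:Khat}
\hat K=\Lambda^{1/2}\,g\big(\Lambda^{1/2}G\Lambda^{1/2}\big)\,\Lambda^{1/2}.
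\end{equation}
All of them are global minimizers.
\item If $\Lambda G$ has $m\ge1$ eigenvalues in $(0,\lambda_*)$, then for every $Y$ there is an $M$ for which $\cL(M,\cdot)$ has at least $2^{\min(m,p)}$ global minimizers. If $S$ has $m\ge1$ eigenvalues above $s_*$, there is a $\Lambda$ for which $\cL(M,\cdot)$ has at least $2^m$ global minimizers.
\end{enumerate}
\end{theorem}

Thus the minimizer is unique for every prior mean if and only if $\lambda\ge\lambda_*$. It is unique for every hyperprior scale if and only if $s\le s_*$.

\paragraph*{The degenerate limit}
Formula \eqref{eq:Khat} gives $\Lambda/n\preceq\hat K\preceq\Lambda/\nu$, so $\hat K\to0$ as $\Lambda\to0$. With no hyperprior, only the first two terms of \eqref{eq:red} remain. They are minimized by $F=0$ and $C=0$, which recovers the minimizer of \citet{wang}. Note also that, for given features and noise levels, $\hat K$ does not involve $Y$. Joint minimization therefore learns nothing about $K$ from the responses, which is a reason to study fixed $M$.

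\paragraph*{Choice of hyperprior}
\citet{wang} suggest $\nu=1$ and $\Lambda=G^{-1}$. Then $\lambda=1>\lambda_*$, so this choice gives a unique minimizer for all data. For $p=1$ and the same $\Lambda$, the guarantee fails when $\nu\ge9$. In particular it fails for every proper hyperprior with this scale once $d\ge5$.

\begin{remark}\label{rem:diag}
If $r=d$, then $C^{-1}$ is an invertible linear function of $K^{-1}$. For $s\le s_*$, uniqueness therefore also holds when $K$ is restricted to be diagonal or isotropic.
\end{remark}

\section{Optimization with EM and Convex Programs}\label{sec:opt}

\subsection{EM Algorithm for BLL}
For fixed $M$, the EM update of \citet[Section 3.1]{wang} can be written as
\begin{equation}\label{eq:em}
K^+=\frac1n\Big(p(K^{-1}+G)^{-1}+K\Phi\Omega^{-1}E^\top V^{-1}E\Omega^{-1}\Phi^\top K+\Lambda\Big).
\end{equation}

\begin{proposition}[Convergence of EM]\label{prop:em}
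If $\lambda\ge\lambda_*$ or $s\le s_*$, the iteration \eqref{eq:em} converges to the global minimizer from every initial $K\succ0$. In the examples of Theorem~\ref{thm:main}(3), its outcome depends on the initialization.
\end{proposition}

\subsection{The computational threshold}
In complexity statements the inputs are rational and written in binary. An $\epsilon$-minimizer is a point whose loss exceeds the minimum by at most $\epsilon\in(0,1)$.

\begin{theorem}[Complexity]\label{thm:hard}
Consider the problem $\min_{K\succ0}\cL(M,K)$.
\begin{enumerate}
\item If $\lambda\ge\lambda_*$ or $s\le s_*$, an $\epsilon$-minimizer can be computed in time polynomial in the input length and $\ln(1/\epsilon)$.
\item Let $\nu=\nu(d)$ be any positive rational sequence computable in time polynomial in $d$. It is NP-hard to approximate the minimum within additive error $\nu d^{-241}$, even when $N=p=d$, $\Phi=D=V=I$, $M=0$ and
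\[
\lambda\ge(1-1/d)\lambda_*,\qquad s\le(1+1/d)s_* .
\]
\item Let $\nu=1$ and drop the restrictions on $\lambda$ and $s$. For every constant $c$, it is NP-hard to approximate the minimum within additive error $d^{\,c}$.
\end{enumerate}
\end{theorem}

Statement 2 covers $\nu=1$ as well as proper hyperpriors such as $\nu=2d+1$. At $(s_*,\lambda_*)$ the derivative of the scalar loss has a triple zero, which is the familiar cusp singularity. Near this point, $\cR$ is approximated by a quartic in one symmetric matrix. The quartic has $2^d$ wells, and their depths encode the cuts of a graph.

\subsection{A fixed number of outputs}
The hard instances have $p=d$. In general, the nonconvexity can be confined to one $p\times p$ matrix. Let $h(\gamma)=\min_{k>0}\ell(k;0,\gamma)$, and for $\Theta\in\mathbb R^{p\times r}$ put
\[
\Sigma_\Theta=I_p+\Theta\Gamma^{-1}\Theta^\top,\qquad
\mathcal C(\Theta)=\|F-\Theta\|_F^2+\tr h(\Gamma+\Theta^\top\Theta)-\nu\ln|\Sigma_\Theta| .
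\]

\begin{theorem}[Reduction to the output dimension]\label{thm:few}
For all $M$, $\Lambda$ and $\nu$, the function $\mathcal C$ is convex, and
\begin{equation}\label{eq:few}
\min_{C\succ0}\cR(C)=\min_{\Sigma\succ0}\ \min_\Theta\Big\{\mathcal C(\Theta)+\nu\big(\tr(\Sigma^{-1}\Sigma_\Theta)+\ln|\Sigma|-p\big)\Big\}.
\end{equation}
Here $\Sigma$ is $p\times p$ and the inner problem is convex. For fixed $p$, an $\epsilon$-minimizer of $\cL(M,\cdot)$ can be computed in time polynomial in the input length, $\nu+s$ and $1/\epsilon$.
\end{theorem}

For scalar regression, the outer problem is a search over one real number, whatever the number of features.

\section{Extension to Matrix-T Distribution}\label{sec:T}

When $V$ is unknown and has an Inverse Wishart prior with scale $\Psi$, the evidence is matrix-T. Adding the hyperprior to the loss of \citet[Section 4.2]{wang} gives
\[
\cL_{\rm T}(M,K,\Psi)=p\ln|\Omega|-\mu\ln|\Psi|+(\mu+N)\ln|\Psi+E\Omega^{-1}E^\top|+\nu\ln|K|+\tr(K^{-1}\Lambda),
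\]
where $\mu>0$ is fixed by the degree of freedom of the prior on $V$. We assume that
\[
\hat V=N^{-1}(Y-\hat M\Phi)D^{-1}(Y-\hat M\Phi)^\top\succ0,
\]
which implies $N>p$. In this section $F$, $S$ and $s$ are defined with $\hat V$ in place of $V$.

If $N\le n$, set $\lambda_{\rm T}=0$ and $s_{\rm T}=\infty$. If $N>n$, let $\kappa$ now denote the maximizer over $k>0$ of
\[
\omega(k)=\frac1k\left(\sqrt{\frac{N}{n+(N-p)(1+k)^{-2}}}-1\right),
\]
and set
\[
a=1/\omega(\kappa),\qquad \lambda_{\rm T}=n\kappa^3/a,\qquad s_{\rm T}=N(a-1).
\]
The proof shows that $\kappa$ exists and is unique, and that $a>1$.

\begin{theorem}[Global minimization: $V$ unknown]\label{thm:T}
The following statements hold.
\begin{enumerate}
\item If $\lambda\ge\lambda_{\rm T}$ or $s\le s_{\rm T}$, then $\cL_{\rm T}(M,\cdot,\cdot)$ has exactly one stationary point, which is its global minimizer.
\item The stationary points in $(M,K,\Psi)$ are given by $M\Phi=\hat M\Phi$, $K=\hat K$ and $\Psi=\mu\hat V$. All of them are global minimizers.
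\item If $N>n$, Theorem~\ref{thm:main}(3) holds for $\cL_{\rm T}$ with the thresholds $\lambda_{\rm T},s_{\rm T}$.
\item Let $N=N(d)\ge2n$ be polynomially bounded and computable in polynomial time. Theorem~\ref{thm:hard}(2) holds for $\cL_{\rm T}$ with this $N$, the thresholds $\lambda_{\rm T},s_{\rm T}$, and $p=d$, $\Phi=[I\ 0]$, $D=I$, $M=0$.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}

Two eigenvalue computations suffice to check the conditions of Theorem~\ref{thm:main}. When either holds, the learned covariance does not depend on the initialization, and neither does the predicted uncertainty. Unless $\mathrm P=\mathrm{NP}$, the polynomial-time guarantee cannot be extended by relaxing either threshold by a fixed factor.

The analysis has the following limits.
\begin{itemize}
\item The network weights are fixed. The results apply to adapting a pretrained network, and do not address end-to-end training.
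\item For diagonal or isotropic $K$ we have only the sufficient condition of Remark~\ref{rem:diag}.
\item In the matrix-T model with $\lambda\ge\lambda_{\rm T}$ and $s>s_{\rm T}$, we prove uniqueness but no bound on the running time.
\item The hardness results concern the worst case, and we have not optimized their exponents.
\end{itemize}

\appendix
\section{Some Convex Analysis}\label{sec:convex}

We use the following known facts.
\begin{enumerate}
\item[(F1)] If $f$ is strictly convex on an interval, then $X\mapsto\tr f(X)$ is strictly convex on symmetric matrices with spectrum in that interval. For $P\succeq0$, the map $X\mapsto\tr(PX^{-1})$ is convex on $X\succ0$ \citep{carlen}.
\item[(F2)] For $P\succ0$, the function $\ln|X|+\tr(X^{-1}P)$ has compact sublevel sets in $\{X\succ0\}$. Its only stationary point is its minimizer $X=P$. Hence $\cL(M,\cdot)$ and $\cR$ have compact sublevel sets, their other terms being bounded below.
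\item[(F3)] If $\chi$ is convex and nondecreasing on $[0,\infty)$, the sum of $\chi$ over the singular values of a rectangular matrix is a convex function of that matrix \citep{lewis}.
\item[(F4)] If $0\preceq P\preceq P_0$ and $H$ is symmetric, then $\tr(PHPH)\le\tr(P_0HPH)\le\tr(P_0HP_0H)$.
\item[(F5)] If $P=\diag(p_i)\succ0$ and $C=\sum_jk_ju_ju_j^\top\succ0$ is a spectral decomposition, then
\[
\ln|P+C|\ge\sum_{i,j}(u_j)_i^2\ln(p_i+k_j).
\]
This follows from $\ln x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ and the Golden--Thompson inequality $\tr e^{-t(P+C)}\le\tr(e^{-tP}e^{-tC})$ \citep[Section IX.3]{bhatia}.
\item[(F6)] Consider a Lipschitz convex function on a convex body with given inner and outer balls. Suppose that function values and membership can be computed to any precision in polynomial time. The ellipsoid method then finds an $\epsilon$-minimizer in time polynomial in the dimension and the bit lengths of $\epsilon$, the balls and the Lipschitz constant \citep[Chapter 4]{gls}.
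\end{enumerate}

\section{Proofs and Technical Details}\label{sec:proofs}

\subsection{Lemma~\ref{lem:red}}
\begin{proof}
We have $\Omega=D^{1/2}(I+UCU^\top)D^{1/2}$ and $\hat MR=YD^{-1/2}U$. Splitting $\mathbb R^N$ into the range of $U$ and its orthogonal complement gives $|\Omega|=|D|\,|I+C|$ and
\begin{equation}\label{eq:split}
E\Omega^{-1}E^\top=(Y-\hat M\Phi)D^{-1}(Y-\hat M\Phi)^\top+(\hat M-M)R(I+C)^{-1}R^\top(\hat M-M)^\top .
\end{equation}
This accounts for the first two terms of $\cR$.

For the hyperprior, complete $R$ to an invertible matrix $\tilde R=[R\ R']$ and write
\[
\tilde R^\top K\tilde R=\begin{bmatrix}C&CH^\top\\HC&C_2+HCH^\top\end{bmatrix},\qquad
\tilde R^\top\Lambda\tilde R=\begin{bmatrix}\Gamma&\Gamma H_0^\top\\H_0\Gamma&\Gamma_2+H_0\Gamma H_0^\top\end{bmatrix}.
\]
The triple $(C,H,C_2)$, with $C,C_2\succ0$ and $H$ free, is a smooth global coordinate system on $\{K\succ0\}$. Block inversion shows that, up to a constant,
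\[
\cL=\cR(C)+\nu\ln|C_2|+\tr\Big(C_2^{-1}\big(\Gamma_2+(H-H_0)\Gamma(H-H_0)^\top\big)\Big).
\]
The last two terms are absent if $r=d$. Otherwise their only stationary point is $H=H_0$, $C_2=\Gamma_2/\nu$, and it is their global minimizer by (F2). These values give \eqref{eq:lift}.
\end{proof}

\subsection{Theorem~\ref{thm:main}}
\begin{proof}
\emph{Statement 1.} By \eqref{eq:thr} and $\nu=n\kappa^2(3+2\kappa)$,
\begin{equation}\label{eq:cusp}
(1+k)^2\big(b_{s_*}(k)-\lambda_*\big)=nk^3+(n+\nu-s_*-\lambda_*)k^2+(\nu-2\lambda_*)k-\lambda_*=n(k-\kappa)^3 .
\end{equation}
Let $\ell_*=\ell(\cdot\,;s_*,\lambda_*)$. Its derivatives with respect to $x=1/(1+k)$ and $w=1/k$ are
\[
\frac{d\ell_*}{dx}=-n\frac{(k-\kappa)^3}{k^2},\qquad \frac{d\ell_*}{dw}=-n\frac{(k-\kappa)^3}{(1+k)^2}.
\]
The two fractions have $k$-derivatives $(k-\kappa)^2(k+2\kappa)/k^3$ and $(k-\kappa)^2(k+3+2\kappa)/(1+k)^3$, so they increase strictly in $k$. Since $x$ and $w$ decrease in $k$, the function $\ell_*$ is strictly convex both in $x$ and in $w$.

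With $X=(I+C)^{-1}$ and $W=C^{-1}$, write
\[
\cR=\tr\ell_*(C)-\tr\big((s_*I-S)X\big)+\tr\big((\Gamma-\lambda_*I)W\big).
\]
By (F1), the first term is strictly convex in $X$ and in $W$. If $\lambda\ge\lambda_*$, the second term is linear in $X$, and the third is convex in $X$ because $W=(I-X)^{-1}-I$. If $s\le s_*$, the third term is linear in $W$, and the second is convex in $W$ because $-X=(I+W)^{-1}-I$. The domains $\{0\prec X\prec I\}$ and $\{W\succ0\}$ are convex, and a minimizer exists by (F2). Lemma~\ref{lem:red} completes the argument.

\emph{Statement 2.} The affine map $M\mapsto F$ is onto $\mathbb R^{p\times r}$, and $M$ enters the loss only through $\tr(F(I+C)^{-1}F^\top)$. So stationarity in $M$ and minimality in $M$ are both equivalent to $F=0$, that is, to $M\Phi=\hat M\Phi$. For $S=0$ the stationarity equation is $b_0(C)=\Gamma$. Its only solution is $C=\Gamma g(\Gamma)$, which must be the minimizer.

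The matrix $O=\Lambda^{1/2}R\Gamma^{-1/2}$ has orthonormal columns, and $O\Gamma O^\top=\Lambda^{1/2}G\Lambda^{1/2}$. Hence \eqref{eq:lift} gives
\[
K=\Lambda^{1/2}\big((I-OO^\top)/\nu+Og(\Gamma)O^\top\big)\Lambda^{1/2}=\hat K .
\]

\emph{Statement 3.} We first find scalar losses with two minimizers, using two observations.
\begin{itemize}
\item For $t>s_*$ we have $b_t'(\kappa)<b_{s_*}'(\kappa)=0$. If $\kappa$ is stationary for $\ell(\cdot\,;t,\gamma)$, the second derivative there is $b_t'(\kappa)/\kappa^2<0$. So $\kappa$ is never a minimizer.
\item Along a path of parameters on which the minimizer is unique, it varies continuously, because \eqref{eq:box} keeps it locally in a compact set.
\end{itemize}

Fix $0<\gamma<\lambda_*$. For $t=s_*$ the minimizer is unique and smaller than $\kappa$, since $b_{s_*}$ is strictly increasing and $b_{s_*}(\kappa)=\lambda_*$. As $t\to\infty$, we have $\ell\ge t/(1+\kappa)-O(1)$ on $(0,\kappa]$, while $\ell(t;t,\gamma)=O(\ln t)$. So for large $t$ all minimizers exceed $\kappa$. By the two observations, some $t>s_*$ gives at least two minimizers.

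Now fix $t>s_*$. For $\gamma>n\kappa$ all minimizers exceed $\kappa$, by \eqref{eq:box}. As $\gamma\to0$, we have $\ell(\gamma;t,\gamma)\to-\infty$, while $\ell\ge\nu\ln\kappa$ on $[\kappa,\infty)$. So some $\gamma>0$ gives at least two minimizers.

If $S$ and $\Gamma$ are diagonal in a common orthonormal basis, \eqref{eq:spec} gives
\begin{equation}\label{eq:diag}
\cR(C)=\sum_{i,j}(u_j)_i^2\,\ell(k_j;S_{ii},\Gamma_{ii})\ge\sum_i\min_k\ell(k;S_{ii},\Gamma_{ii}).
\end{equation}
Every diagonal matrix of scalar minimizers is therefore a global minimizer.

For the first claim, choose $S$ diagonal in an eigenbasis of $\Gamma$, with $\min(m,p)$ nonzero entries that each give two scalar minimizers. This $S$ has rank at most $p$, so some $M$ realizes it. For the second claim, choose $\Gamma$ in the same way in an eigenbasis of $S$. Every $\Gamma\succ0$ is realized by some $\Lambda\succ0$.
\end{proof}

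\subsection{Proposition~\ref{prop:em}}
\begin{proof}
Differentiating \eqref{eq:loss} and using $(K^{-1}+G)^{-1}=K-K\Phi\Omega^{-1}\Phi^\top K$ gives
\[
K^+=K-n^{-1}K(\nabla_K\cL)K .
\]
So the fixed points of \eqref{eq:em} are exactly the stationary points. This proves the second claim.

For the first we follow the usual argument \citep{wu}. Up to a constant, the EM majorant of $\cL$ at $K$ is $K'\mapsto n(\ln|K'|+\tr(K'^{-1}K^+))$. By (F2), the loss decreases strictly unless $K^+=K$. The iterates stay in a compact set and the update is continuous. Thus any limit point has the same loss as its image, and is a fixed point. By Theorem~\ref{thm:main} there is only one.
\end{proof}

\subsection{Theorem~\ref{thm:hard}}\label{sec:hardproof}

Computing the maximum cut or the independence number of a simple graph is NP-hard \citep{gjs}. Fix a graph on $\{1,\dots,d\}$, where $d$ may be assumed large. All asymptotic estimates below are uniform in the graph. Put $B=\diag(1^2,\dots,d^2)$ and $\tau=d^{-20}$. Let $J_{ij}=|i^2-j^2|/(2\sqrt{ij})$ if $\{i,j\}$ is an edge, and $J_{ij}=0$ otherwise. Then $\|J\|_F\le d^3$.

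\begin{lemma}\label{lem:quartic}
For symmetric $X$, let $Q(X)=\|X^2-B\|_F^2+2\tau\tr(JX)$. Every minimizer of $Q$ satisfies $\|X\|\le2d$, and
\[
\min Q=-\tau^2\big(q_0+2\,\mathrm{maxcut}+O(d^{-7})\big),\qquad q_0=\sum_{\text{edges }\{i,j\}}\frac{(i-j)^2}{2ij}.
\]
\end{lemma}
\begin{proof}
For $\sigma\in\{\pm1\}^d$, let $X_\sigma=\diag(\sigma_i\,i)$ and $L_\sigma H=X_\sigma H+HX_\sigma$. The operator $L_\sigma$ multiplies the $(i,j)$ entry by the nonzero integer $\sigma_i\,i+\sigma_j\,j$. It is therefore self-adjoint, and its inverse does not increase the Frobenius norm. Put $J_\sigma=L_\sigma^{-1}J$. On an edge,
\[
(J_\sigma)_{ij}^2=\frac{(i-j)^2}{4ij}+\mathbf 1\{\sigma_i\ne\sigma_j\},
\]
so $\|J_\sigma\|_F^2=q_0+2\,\mathrm{cut}(\sigma)$.

Write $X=X_\sigma+H$ and $P=X^2-B=L_\sigma H+H^2$. Since $J$ has zero diagonal, $\tr(JX)=\tr(JH)=\tr(J_\sigma(P-H^2))$. Hence
\begin{equation}\label{eq:square}
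Q(X)=\|P+\tau J_\sigma\|_F^2-\tau^2\|J_\sigma\|_F^2-2\tau\tr(J_\sigma H^2).
\end{equation}
Taking $H=-\tau L_\sigma^{-1}J_\sigma$ gives, for every $\sigma$,
\[
\min Q\le-\tau^2\|J_\sigma\|_F^2+\tau^4d^{12}+2\tau^3d^9 .
\]

For the lower bound, let $X$ be a minimizer and $\rho=\|P\|_F$. We have $Q(X)\le Q(X_\sigma)=0$ and $\|X\|_F^2=\tr(B+P)\le d^3(1+\rho)$. Thus $\rho^2\le2\tau d^5(1+\rho)$. This gives $\rho\le d^{-2}$, and so $\|X\|\le3d/2$.

Since $X$ commutes with $B+P$, we have $(j^2-i^2)X_{ij}=(PX-XP)_{ij}$. As $|j^2-i^2|\ge3$ for $i\ne j$, the off-diagonal part of $X$ has Frobenius norm at most $d\rho$. On the diagonal,
\[
\big||X_{ii}|-i\big|\le|X_{ii}^2-i^2|\le|P_{ii}|+\sum_{j\ne i}X_{ij}^2 .
\]
Choose $\sigma_i$ to be the sign of $X_{ii}$. Then $\|H\|_F\le d\rho+\rho+d^2\rho^2\le2d\rho$. Using $Q(X)\le0$ again gives $\rho^2\le2\tau d^3\|H\|_F\le4\tau d^4\rho$, so $\|H\|_F\le8\tau d^5$. Now \eqref{eq:square} yields
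\[
Q(X)\ge-\tau^2\|J_\sigma\|_F^2-128\,\tau^3d^{13}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Statement 1.} A pivoted Cholesky factorization of $G$ gives $R$ to any precision in polynomial time. By \eqref{eq:box}, we may restrict $C$ to $k_-I\preceq C\preceq k_+I$, where $0<k_-<k_+$ are rationals of polynomial bit length. In the coordinate supplied by Theorem~\ref{thm:main}(1), this set is a ball for the operator norm and $\cR$ is convex. Its Lipschitz constant there has polynomial bit length. Apply (F6) and then \eqref{eq:lift}.

\emph{Statement 2.} We carry a parameter $a$ and a remainder $e$, so that the proof also serves for Theorem~\ref{thm:T}. Here $a=1$ and $e=0$. We use only the following properties, which follow from \eqref{eq:thr} and \eqref{eq:cusp}:
\begin{equation}\label{eq:props}
\begin{gathered}
\ell_*'(k)=\frac{n(k-\kappa)^3}{k^2(1+k)(a+k)},\qquad a\lambda_*=n\kappa^3,\qquad s_*\ge n,\\
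1\le a<9,\qquad \kappa<\min(a,2),\qquad \nu a\le7n\kappa^2 .
\end{gathered}
\end{equation}

\emph{Step 1: the instance.} Put
\[
\alpha=\frac\kappa{a+\kappa},\qquad\beta=\frac\kappa{1+\kappa},\qquad c_*=\frac{n\alpha\beta}4\ge\frac\nu{168},\qquad\delta=d^{-50},\qquad\eta=d\delta .
\]
Note that $0<\alpha\le\beta<1$. Define
\begin{equation}\label{eq:inst}
\Gamma=\lambda_*\left(I-\frac{\delta^2B+(1-\alpha)\tau\delta^3J}{2(1+\kappa)}\right),\qquad
S=s_*I+\frac{n\beta(a+\kappa)^2\delta^2}{2a}B .
\end{equation}
Then $\Gamma\succeq(1-\eta^2)\lambda_*I$ and $S\preceq(1+18\eta^2)s_*I$, which is well inside the required range. Taking $Y=S^{1/2}$ and $\Lambda=\Gamma$ gives $\cL(0,\cdot)=\cR$.

Substitute $k=\kappa(1+z)$ and $C=\kappa(I+Z)$, where $Z\succ-I$. Define
\begin{align*}
f_1(z)&=\frac z{1+z}=1-\frac\kappa k,\\
f_2(z)&=\frac{z^2}{(1+z)(1+\alpha z)}=\frac1{\alpha a}\left(\frac{\kappa^2}k-\frac{(a+\kappa)^2}{a+k}+a\right),\\
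f_4(z)&=\int_0^z\frac{4t^3\,dt}{(1+t)^2(1+\alpha t)(1+\beta t)}=\frac{\ell_*(k)-\ell_*(\kappa)}{c_*}.
\end{align*}
The reduced loss has the form
\begin{equation}\label{eq:pert}
\cR=\tr\ell_*(C)+\tr\big((S-s_*I)(aI+C)^{-1}\big)+\tr\big((\Gamma-\lambda_*I)C^{-1}\big)+c_*e(Z).
\end{equation}
We allow any smooth remainder with
\begin{equation}\label{eq:rem}
0\preceq\nabla e(Z)\preceq8\eta^4(I+\alpha Z)^{-2}.
\end{equation}
Inserting \eqref{eq:inst} shows that $\cR$ equals an explicit constant plus $c_*\mathcal P(Z)$, where
\[
\mathcal P(Z)=\tr f_4(Z)-2\delta^2\tr(Bf_2(Z))+2\tau\delta^3\tr(Jf_1(Z))+e(Z)-e(0).
\]

\emph{Step 2: all minimizers are close to $Z=0$.} Let $z$ be an eigenvalue of a minimizer, with unit eigenvector $u$. The derivative of $\mathcal P$ in the direction $uu^\top$ vanishes. Multiply this equation by $(1+z)^2(1+\alpha z)^2$, and use
\[
f_2'(z)=\frac{2z+(1+\alpha)z^2}{(1+z)^2(1+\alpha z)^2},\qquad\|B\|=d^2,\qquad\tau\|J\|\le1 .
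\]
This gives
\[
\frac{4|z|^3}{1+|z|}\le4|z|^3\frac{1+\alpha z}{1+\beta z}\le4\eta^2|z|(1+|z|)+(2\eta^3+8\eta^4)(1+|z|)^2 .
\]
For $\eta\le1/6$, the number $y=|z|/(1+|z|)$ therefore satisfies $y^3\le\eta^2y+\eta^3$. So $y\le3\eta/2$, and $\|Z\|\le2\eta$.

\emph{Step 3: comparison with $Q$.} For $|z|\le1/3$ and $m\in\{1,2,4\}$ we have $f_m(z)=z^m+O(|z|^{m+1})$, with an absolute constant. By \eqref{eq:rem}, $e(Z)-e(0)=O(d\eta^5)$ when $\|Z\|\le2\eta$. Thus, uniformly over $\|X\|\le2d$,
\[
\delta^{-4}\mathcal P(\delta X)=Q(X)-\|B\|_F^2+O(\delta d^6).
\]
Both $\mathcal P(\delta\,\cdot)$ and $Q$ attain their minima in this ball, and $\delta d^6=d^{-4}\tau^2$. Lemma~\ref{lem:quartic} gives
\[
\min\cR=c_0-c_*d^{-240}\big(2\,\mathrm{maxcut}+O(d^{-4})\big),
\]
where $c_0$ is explicit and computable to any precision in polynomial time. Since $c_*\ge\nu/168$, an approximation with error $O(\nu d^{-241})$ determines the maximum cut.

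\emph{Step 4: rounding.} Suppose that $S'\preceq(1+\zeta)S$ and $\Gamma'\preceq(1+\zeta)\Gamma$, and let $\cR'$ be the corresponding loss. Evaluating it at a minimizer of $\cR$ and using \eqref{eq:box} gives
\begin{equation}\label{eq:round}
\min\cR'\le\min\cR+\zeta(\tr S+nd).
\end{equation}
The same holds with the two instances exchanged. The numbers $\kappa$ and $a$ are algebraic of bounded degree and can be computed to any precision in polynomial time. So we may round $Y$ and $\Lambda$ to polynomially many bits, keeping the required range and changing the minimum by at most $\nu d^{-241}$.

\emph{Statement 3.} We reduce from the independence number, denoted $\mathrm{ind}$. Choose unit vectors $v_1,\dots,v_d\in\mathbb R^d$ with $v_i^\top v_j=1/(2d)$ on edges and $v_i^\top v_j=0$ for other $i\ne j$. Their Gram matrix has spectrum in $[1/2,3/2]$. Let $e_1,\dots,e_d$ be their Gram--Schmidt basis.

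Define $\Pi_m(\sum_ix_iv_i)=\sum_{i\le m}x_iv_i$ and $S_0=\sum_{m=1}^d\Pi_m^\top\Pi_m$. Then $I\preceq S_0\preceq3dI$. With $w_j=d+1-j$ we have $v_j^\top S_0v_j=w_j$. Moreover,
\begin{equation}\label{eq:flag}
x^\top S_0x\ge w_j+\dist(x,\mathbb Rv_j)^2\quad\text{for unit }x\in\mathrm{span}(v_1,\dots,v_j),
\end{equation}
because $\Pi_mx=x$ for $m\ge j$ and $x-\Pi_{j-1}x\in\mathbb Rv_j$. We may take $c$ to be a positive integer. Put $T=d^{c+6}$, $\theta=(20d)^{-2}$ and
\[
S=T(S_0-\theta I),\qquad\Gamma=\sum_j\exp(-Tw_j)\,e_je_j^\top .
\]
Realize this instance with $p=d$ as in Step 1.

For $0\le t\le3dT$ and $0<\gamma\le1$,
\[
\min_k\ell(k;t,\gamma)=\min(0,t+\ln\gamma)+O(d\ln T).
\]
The upper bound follows by taking $k=T$ or $k=\gamma$. For the lower bound, $\ell\ge-\ln T$ when $k\ge1/T$, and $\ell\ge t-3d+\ln\gamma$ when $k\le1/T$. Put $\psi(x)=\min(0,x^\top Sx+\ln x^\top\Gamma x)$. By \eqref{eq:spec}, $\min\cR$ is within $O(d^2\ln T)$ of the minimum of $\sum_i\psi(u_i)$ over orthonormal bases.

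We have $\psi\le0$ and $\psi(v_j)\le-\theta T$. The vectors of an independent set are orthonormal, so the minimum over bases is at most $-\theta T\,\mathrm{ind}$.

Conversely, given a unit vector $x$, let $j$ be the largest index with $|x^\top e_j|\ge1/T$. Let $x'$ be the normalized projection of $x$ onto $\mathrm{span}(e_1,\dots,e_j)$. Then $\|x-x'\|\le2\sqrt d/T$ and $\ln x^\top\Gamma x\ge-Tw_j-2\ln T$. By \eqref{eq:flag},
\[
\psi(x)\ge T\min\big(0,\dist(x',\mathbb Rv_j)^2-\theta\big)-O(d^2\ln T).
\]
The first term is at least $-\theta T$, and it vanishes unless $x$ is within $1/(10d)$ of $\pm v_j$. If two orthogonal vectors are this close to $\pm v_i$ and $\pm v_j$, then $|v_i^\top v_j|\le1/(5d)$. So $i$ and $j$ are distinct and not adjacent. The first term is therefore nonzero for at most $\mathrm{ind}$ vectors of any orthonormal basis, and
\[
\min\cR=-\theta T\,\mathrm{ind}+O(d^3\ln T).
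\]
Since $\theta T=d^{c+4}/400$, an approximation within $d^{\,c}$ determines $\mathrm{ind}$. The eigenvalues of $\Gamma$ are at least $\exp(-Td)$, so the rounding of Step 4 again needs only polynomially many bits.
\end{proof}

\subsection{Theorem~\ref{thm:few}}
The variational formulas below are standard in sparse Bayesian learning \citep{wipf}. Searching a grid over a few nonconvex variables is also a known device \citep{vav}. The new step is the convexity of $\mathcal C$.

\begin{proof}
\emph{Convexity.} For $x>0$ let $\chi(x)=x^2+h(x^2)-\nu\ln x^2$. Since $h'(\gamma)=1/(\gamma g(\gamma))$,
\[
\chi'(x)=v+\sqrt{v^2+4n},\qquad v=x-\nu/x .
\]
This is positive and increasing in $x$. So $\chi$ extends to a convex nondecreasing function on $[0,\infty)$.

Let $x_1,\dots,x_r$ be the singular values of the matrix obtained by stacking $\Theta$ on $\Gamma^{1/2}$. Their squares are the eigenvalues of $\Gamma+\Theta^\top\Theta$, and $|\Gamma+\Theta^\top\Theta|=|\Gamma|\,|\Sigma_\Theta|$. Hence
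\[
\mathcal C(\Theta)=\sum_i\chi(x_i)-2\tr(F^\top\Theta)+\text{const},
\]
which is convex by (F3). The term $\tr(\Sigma^{-1}\Sigma_\Theta)$ is a convex quadratic in $\Theta$.

\emph{The identity.} We have
\[
\tr\big(S(I+C)^{-1}\big)=\min_\Theta\big\{\|F-\Theta\|_F^2+\tr(\Theta C^{-1}\Theta^\top)\big\},
\]
with the minimum at $\Theta=FC(I+C)^{-1}$. Insert this in \eqref{eq:red} and minimize over $C$ first. As in Theorem~\ref{thm:main}(2), the optimum is $C_\Theta=b_0^{-1}(\Gamma+\Theta^\top\Theta)$, and the resulting value is
\[
\mathcal J(\Theta)=\|F-\Theta\|_F^2+\tr h(\Gamma+\Theta^\top\Theta).
\]
Thus $\min\cR=\min\mathcal J$ and $\cR(C_\Theta)\le\mathcal J(\Theta)$. By (F2), the objective in \eqref{eq:few} is at least $\mathcal J(\Theta)$, with equality at $\Sigma=\Sigma_\Theta$. This proves \eqref{eq:few}.

\emph{The algorithm.} Some minimizer $\Theta_0$ of $\mathcal J$ has the form $FC(I+C)^{-1}$. Therefore $\|\Theta_0\|_F\le\|F\|_F$, and $\Sigma_{\Theta_0}=O\diag(t_i)O^\top$ with $O$ orthogonal and $1\le t_i\le1+s/\lambda$.

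For $\rho\in(0,1)$, form the grid of matrices $\Sigma'=O'\diag(t_i')O'^\top$ as follows. The matrix $O'$ runs over a $\rho$-net of the orthogonal group in operator norm, obtained by discretizing Givens angles. Each $t_i'$ runs over the powers of $1+\rho$ in $[1,(1+\rho)(1+s/\lambda)]$. For fixed $p$, the number of grid points is
\[
O\Big(\big(\rho^{-1}\ln(3+s/\lambda)\big)^{p(p+1)/2}\Big).
\]
One grid point has $\|O'-O\|\le\rho$ and $t_i\le t_i'\le(1+\rho)t_i$. Put $\Theta'=O'O^\top\Theta_0$. Then $\Theta'^\top\Theta'=\Theta_0^\top\Theta_0$ and $\Sigma_{\Theta'}=O'\diag(t_i)O'^\top$. So the objective at $(\Sigma',\Theta')$ exceeds $\mathcal J(\Theta_0)$ by
\[
2\tr\big(F^\top(\Theta_0-\Theta')\big)+\nu\sum_i\Big(\frac{t_i}{t_i'}-1+\ln\frac{t_i'}{t_i}\Big)\le p(2s+\nu)\rho .
\]
Choose $\rho$ to make this at most $\epsilon/3$. At every grid point, use (F6) to solve the inner problem within $\epsilon/3$ over $\|\Theta\|_F\le\|F\|_F+1$. For the best pair found, return the image of $C_\Theta$ under \eqref{eq:lift}, computed to sufficient precision.
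\end{proof}

\subsection{Theorem~\ref{thm:T}}
\begin{proof}
\emph{Reduction.} For fixed $M$ and $K$, the matrix $E\Omega^{-1}E^\top$ is positive definite by \eqref{eq:split}. The loss therefore has compact sublevel sets in $\Psi$. Its only stationary point in $\Psi$ is $(\mu/N)E\Omega^{-1}E^\top$. Substituting this value turns the two terms containing $\Psi$ into $N\ln|E\Omega^{-1}E^\top|$ plus a constant. The proof of Lemma~\ref{lem:red} now reduces the problem to
\[
\cR_{\rm T}(C)=N\ln|C+I+S/N|-(N-p)\ln|I+C|+\nu\ln|C|+\tr(\Gamma C^{-1}).
\]
This function has compact sublevel sets, and its stationarity equation is
\begin{equation}\label{eq:statT}
N(C+I+S/N)^{-1}=(N-p)(I+C)^{-1}-\nu C^{-1}+C^{-1}\Gamma C^{-1}.
\end{equation}
With $X=(I+C)^{-1}$ we have $0\preceq N\big(X-(C+I+S/N)^{-1}\big)\preceq XSX$. Hence \eqref{eq:box} remains valid.

\emph{The thresholds.} For $a'\ge1$, the scalar loss with $t=N(a'-1)$ has derivative $(\tilde b_{a'}(k)-\gamma)/k^2$, where
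\[
\tilde b_{a'}(k)=\frac{Nk^2}{k+a'}-\frac{(N-p)k^2}{1+k}+\nu k,\qquad
\tilde b_{a'}'(k)=n+\frac{N-p}{(1+k)^2}-\frac{N}{(1+k/a')^2}.
\]
The derivative $\tilde b'_{a'}(k)$ decreases strictly in $a'$, and $\tilde b'_1>0$. If $N\le n$, it is positive for every $a'$.

Let $N>n$. Then $\tilde b'_{a'}(k)\ge0$ if and only if $1/a'\ge\omega(k)$. The function $\omega$ is negative near $0$, positive for large $k$, and tends to $0$ at infinity. Also $\omega<1$, because $\tilde b_1'>0$. So $\omega$ has a maximizer $\kappa$, and $1<a<\infty$.

Now $\tilde b_a'\ge0$, with equality at $\kappa$. So $\tilde b_a-\tilde b_a(\kappa)$ vanishes to order at least three at $\kappa$. Clearing denominators gives a cubic with leading coefficient $n$, whence
\begin{equation}\label{eq:cuspT}
(1+k)(a+k)\big(\tilde b_a(k)-\tilde b_a(\kappa)\big)=n(k-\kappa)^3 .
\end{equation}
The right side divided by $(1+k)(a+k)$ has positive derivative for $k>\kappa$. Thus no maximizer of $\omega$ exceeds another, and $\kappa$ is unique. Setting $k=0$ gives $\tilde b_a(\kappa)=\lambda_{\rm T}$.

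\emph{Statement 1 when $s\le s_{\rm T}$.} Put $a'=1+s/N$, so that $\tilde b_{a'}$ is strictly increasing. By (F1), the loss with $sI$ in place of $S$ is strictly convex in $W=C^{-1}$. Up to a constant, $\cR_{\rm T}$ is this loss plus
\[
N\ln|W+(I+S/N)^{-1}|-N\ln|W+I/a'| .
\]
The second derivative of this expression in the direction $H$ is $N\tr(P_0HP_0H)-N\tr(PHPH)$, where
\[
P=\big(W+(I+S/N)^{-1}\big)^{-1}\preceq(W+I/a')^{-1}=P_0 .
\]
It is nonnegative by (F4). So $\cR_{\rm T}$ is strictly convex in $W$. This covers all cases with $N\le n$.

\emph{Statement 1 when $N>n$ and $\lambda\ge\lambda_{\rm T}$.} We compare $\cR_{\rm T}$ with a loss whose hyperprior scale is $\lambda_{\rm T}I$. Define
\[
\xi(k)=a+\frac{n(a+k)(k-\kappa)^3}{Nk^2(1+k)-n(k-\kappa)^3},\qquad k>0 .
\]
The denominator is positive because $N>n$. By \eqref{eq:cuspT},
\begin{equation}\label{eq:xi}
\frac{N-p}{1+k}-\frac\nu k+\frac{\lambda_{\rm T}}{k^2}=\frac N{k+\xi(k)}>0 .
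\end{equation}
The function $\xi$ takes each value $a'\ge1$ at most once. For $a'\le a$, this holds because $\xi(k)=a'$ means $\tilde b_{a'}(k)=\lambda_{\rm T}$, and $\tilde b_{a'}$ is strictly increasing. Values $a'>a$ occur only for $k>\kappa$. There $\xi$ is strictly increasing, since $k^2(1+k)/(k-\kappa)^3$ decreases.

Let $C_0$ be any stationary point of $\cR_{\rm T}$. From \eqref{eq:statT}, \eqref{eq:xi} and $\Gamma\succeq\lambda_{\rm T}I$ we get
\[
(C_0+I+S/N)^{-1}\succeq(C_0+\xi(C_0))^{-1}\succ0 .
\]
Hence $S\preceq S_0$, where $S_0=N(\xi(C_0)-I)$.

Let $\cR_0$ be the loss $\cR_{\rm T}$ with $(S_0,\lambda_{\rm T}I)$ in place of $(S,\Gamma)$. Its stationarity equation is $\xi(C)=\xi(C_0)$. Since $\xi(C_0)\succeq I$, the only solution is $C_0$. So $C_0$ is the unique global minimizer of $\cR_0$. Moreover,
\[
\cR_{\rm T}-\cR_0=N\ln|I+SX/N|-N\ln|I+S_0X/N|+\tr\big((\Gamma-\lambda_{\rm T}I)C^{-1}\big).
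\]
The last term is convex in $X$, as in Theorem~\ref{thm:main}. The second derivative of $\ln|I+SX/N|$ in the direction $H$ is $-\tr(PHPH)$, where
\[
P=X^{-1}-X^{-1}(X^{-1}+S/N)^{-1}X^{-1}
\]
is positive semidefinite and increasing in $S$. By (F4), $\cR_{\rm T}-\cR_0$ is convex in $X$. Its gradient vanishes at $C_0$, so $C_0$ minimizes it. Consequently, for $C\ne C_0$,
\[
\cR_{\rm T}(C)-\cR_{\rm T}(C_0)\ge\cR_0(C)-\cR_0(C_0)>0 .
\]
Every stationary point is thus a strict global minimizer, and there is exactly one.

\emph{Statement 2.} The mean enters through $N\ln|I_p+FXF^\top/N|$. Its gradient in $F$ is $2(I_p+FXF^\top/N)^{-1}FX$, which vanishes only at the minimizer $F=0$. There $\cR_{\rm T}=\cR$ and $\Psi=\mu\hat V$, so Theorem~\ref{thm:main}(2) applies.

\emph{Statement 3.} For $a'>a$ we have $\tilde b'_{a'}(\kappa)<0$. The proof of Theorem~\ref{thm:main}(3) therefore applies, with two changes. First, as $t\to\infty$, the scalar loss is at least $N\ln t-O(1)$ on $(0,\kappa]$ and equals $n\ln t+O(1)$ at $k=t$. Since $N>n$, its minimizers again exceed $\kappa$ for large $t$. Second, by (F5) with $P=I+S/N$, the equality in \eqref{eq:diag} becomes $\ge$, with equality for diagonal $C$.

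\emph{Statement 4.} Setting $k=-1$ in \eqref{eq:cuspT}, and comparing the coefficients of $k$ and $k^2$, gives
\begin{gather*}
(N-p)(a-1)=n(1+\kappa)^3,\qquad \nu a=3n\kappa^2+(1+a)\lambda_{\rm T},\\
(N-n)a=N+\nu-\lambda_{\rm T}+3n\kappa .
\end{gather*}
The first identity gives $s_{\rm T}\ge n$. The second gives $a>3\kappa^2$, and hence $\kappa<a$. For $N\ge2n$ the third gives $a\le3+3\kappa$, so $\kappa<2$ and $a<9$. The second then gives $\nu a\le7n\kappa^2$. Thus \eqref{eq:props} holds with $\lambda_{\rm T},s_{\rm T}$ in place of $\lambda_*,s_*$, and with $\ell_*$ the scalar matrix-T loss at these values.

Define $\Gamma$ and $S$ by \eqref{eq:inst}. They are realized by $\Lambda=\Gamma$ and $Y=[(S/N)^{1/2}\ \ I_d\ \ 0]$, for which $\hat V=I/N$. Put $\Delta=(S-s_{\rm T}I)/N\succeq0$ and $P=(aI+C)^{-1}$. Then \eqref{eq:pert} holds for $\cR_{\rm T}$ with
\[
c_*e(Z)=N\big(\ln|P^{-1}+\Delta|-\ln|P^{-1}|-\tr(\Delta P)\big).
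\]
Differentiating gives $\nabla e=(\kappa N/c_*)\,P\Delta(P^{-1}+\Delta)^{-1}\Delta P$. Therefore
\[
0\preceq\nabla e\preceq\frac{\kappa N\|\Delta\|^2}{c_*a}P^2=\frac{n\beta}N\Big(\frac{a+\kappa}a\Big)^3\eta^4(I+\alpha Z)^{-2},
\]
which implies \eqref{eq:rem}. Finally, $\cR_{\rm T}$ is concave in $S$, with gradient between $0$ and $I$, so \eqref{eq:round} also holds. Steps 1--4 of Appendix~\ref{sec:hardproof} now prove the claim.
\end{proof}

\end{document}
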